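\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MK}{\mathcal{M}_K}
\newcommand{\ripr}{\mathrm{RIPr}}
\newcommand{\bet}{\mathrm{bet}}

\title{Short Proofs of Width Bounds for\\ Sequential Evaluation of Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu and Shekhar bound the widths of two confidence sequences (CSs) for the benchmark accuracy of a large language model under active querying. One CS is built by reverse information projection (RIPr), the other by betting. We give short proofs of both theorems, with the original constants. The proofs apply Ville's inequality to negative powers of the wealth, which leaves one expectation over a single query to estimate. They use no oracle projection and quote no other concentration inequality. For betting, the power $-1/2$ gives a stronger bound, of order $t^{-1/2}$ at all times $t$ and free of the variance and prediction-error terms. For RIPr, a geometric list of powers gives the original bound, and the single power $-1/3$ gives a variant with no variance term.
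\end{abstract}

\section{Introduction}\label{sec:intro}
Running a large language model (LLM) on every question of a benchmark is expensive. Wu, Nair and Cand\`es \cite{wu} reduce the cost by predicting which questions the model will answer correctly and using the predictions to choose the queries. Hsu and Shekhar \cite{hs} make this procedure sequential. They construct two confidence sequences (CSs) for the model's accuracy, so that the evaluator may stop as soon as the confidence set is narrow enough.

The main theorems of \cite{hs} bound the widths of these two CSs. They appear as Theorems 5.1 and 5.2 there, and with explicit constants as Theorems C.1 and C.3. Their proofs split the log-wealth into a drift and a fluctuation, and control the fluctuation by a variance-adaptive form of Freedman's inequality. In the RIPr case, the drift is then compared with that of a second, oracle procedure. We show that a more direct argument suffices.

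\paragraph{Problem description.}
The benchmark has $N$ questions, indexed by $[N]:=\{1,\ldots,N\}$. The model answers question $i$ correctly with probability $p_i^\star\in(0,1)$, and the target is $\theta^\star:=\frac1N\sum_i p_i^\star$. For $\alpha\in(0,1)$, a level-$\alpha$ CS is a sequence of sets $C_t\subseteq[0,1]$ that all contain $\theta^\star$ with probability at least $1-\alpha$. Write $|C|:=\sup C-\inf C$ for the width of a set, with $|\emptyset|:=0$. Given a grid $\MK\subset[0,1]$ of $K$ points and $\delta\in(0,1)$, the task is to bound $|C_t\cap\MK|$ uniformly in $t$, with probability at least $1-\delta$.

\paragraph{Contributions.}
First, we prove the RIPr theorem without the oracle procedure. The denominator of the RIPr e-value belongs to the null class, and every member of a false null class is far from the truth. This replaces the curvature and mismatch lemmas of \cite{hs} by one line. The concentration step is proved in full from Ville's inequality.

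Second, we prove the betting theorem without separating drift from fluctuation. For a false candidate, the inverse square root of the wealth contracts in expectation by a fixed factor in each round. The resulting bound is smaller than that of \cite{hs} and has no horizon.

Finally, the same method removes the variance term from the RIPr bound if the prediction error is measured in $\chi^2$-divergence. Controlling the variance terms was left open in \cite[Remarks C.2 and C.4]{hs}.

\paragraph{Paper organization.}
Section~\ref{sec:related} credits the tools we use. Sections~\ref{sec:setting} and~\ref{sec:evalues} recall the sampling model and the two constructions. Section~\ref{sec:width} states the bounds and compares the proofs, and Section~\ref{sec:conclusion} notes their limits. Appendix~\ref{app:lemma} contains our only lemma, and Appendix~\ref{app:proofs} proves the bounds.

\section{Related work}\label{sec:related}
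Three bodies of work bear on this paper: width analyses of CSs, negative moments of the wealth, and variance-adaptive martingale bounds.

\paragraph{Widths of confidence sequences.}
Betting CSs were developed by Waudby-Smith and Ramdas \cite{wsr}, and Shekhar and Ramdas \cite{sr} proved near-optimal width guarantees for i.i.d.\ data. Zhou et al.\ \cite{celeus} bound the width of a different betting CS for LLM evaluation, which samples without replacement. For the two theorems considered here, we know of no proof other than that of \cite{hs}.

\paragraph{Negative moments of the wealth.}
Bounding the lower tail of a product by a negative moment is Chernoff's method, and our Lemma~\ref{lem:ville} is a standard form of it. Closely related inequalities appear in Zhang \cite{zhang} and in Foster and Rakhlin \cite[Appendix A]{fr}. The closest work is that of Forr\'e \cite{forre1,forre2}, who bounds the type-II error of a test supermartingale through negative moments; the process in our lemma appears in \cite[Remark 4.4]{forre2}. The general bounds of \cite{forre2} take a one-step moment estimate as a hypothesis. Our part is to prove such estimates for the e-values of \cite{hs}, with constants good enough to recover their theorems. Proposition~\ref{prop:chi} pairs the Hellinger distance to the null with the $\chi^2$ error of the prediction. The same pairing is used for the split likelihood-ratio set by Wasserman, Ramdas and Balakrishnan \cite{wrb}, who build on Wong and Shen \cite{ws}.

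\paragraph{Variance-adaptive martingale bounds.}
The inequality quoted in \cite[Lemma B.5]{hs} is of the kind obtained by applying Freedman's inequality \cite{freedman} on a sequence of variance ranges, as in Bartlett et al.\ \cite{bartlett}. Since the RIPr bound contains a random variance, our proof of it also has to adapt to that variance. We use two familiar devices from this literature: the estimate $e^x\le1+x+x^2$, as in \cite{beygelzimer}, and a geometric list of exponents, as in stitching \cite{howard}. Our other two proofs need neither.

\section{Test-supermartingale-based CSs under active querying}\label{sec:setting}
\paragraph{Setting.}
We use the sampling model of \cite[Section 3]{hs}. In round $s$ the evaluator selects a question $I_s$ and observes its correctness $Z_s\in\{0,1\}$. Let $\mathcal F_s$ be generated by the first $s$ such pairs. For $p\in[0,1]^N$ and a distribution $q$ on $[N]$, put
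\[
Q_{p,q}(i,z):=q(i)\,p_i^z(1-p_i)^{1-z}.
\]
The querying distribution $q_s$ and the prediction $\hat p_{s-1}\in[0,1]^N$ are $\mathcal F_{s-1}$-measurable and otherwise arbitrary. Given $\mathcal F_{s-1}$, the pair $(I_s,Z_s)$ has law $P_s:=Q_{p^\star,q_s}$, while its predicted law is $\hat P_s:=Q_{\hat p_{s-1},q_s}$. We write $\E_{s-1}$ and $\Var_{s-1}$ for the true conditional mean and variance given $\mathcal F_{s-1}$.

Throughout, $q_s(i)\ge h$ for all $s$ and $i$, where $h\in(0,1/N]$. We take $K\ge2$, since a single point has width zero, and $N\ge3$; the proofs in \cite{hs} assume $N\ge4$ through their Lemma B.6. Then
\begin{equation}\label{eq:ell}
\ell:=\log\frac{K\log N}{\delta}\ \ge\ \log\frac K\delta\ >\ \log2\ >\ \frac1N .
\end{equation}

A candidate value $m$ has the null class $\mathcal P_m:=\{p\in[0,1]^N:\frac1N\sum_ip_i=m\}$. A conditional e-value for $\mathcal P_m$ is an $\mathcal F_s$-measurable variable $E_s(m)\ge0$ whose conditional mean is at most one under $Q_{p,q_s}$, for every $p\in\mathcal P_m$. The wealth and the confidence set are
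\[
W_t(m):=\prod_{s=1}^tE_s(m),\qquad C_t:=\{m:W_t(m)<1/\alpha\}.
\]
Ville's inequality \cite{ville} states that a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge c)\le1/c$ for all $c>0$. Applied to $W_t(\theta^\star)$, it shows that $\{C_t\}$ is a level-$\alpha$ CS.

\section{Conditional e-value constructions}\label{sec:evalues}
Both constructions below are the plug-in versions analyzed in \cite{hs}.

\subsection{RIPr-based approach}
Here $\hat p_{s-1}\in(0,1)^N$ and $\MK\subset(0,1)$, as the hypotheses of \cite[Theorem C.1]{hs} require. With $D$ the Kullback--Leibler divergence, the RIPr point and the RIPr e-value \cite{ghk} are
\[
p_s^\dagger(m):=\arg\min_{p\in\mathcal P_m}D(\hat P_s\|Q_{p,q_s}),\qquad
P^\dagger_{s,m}:=Q_{p_s^\dagger(m),q_s},\qquad
E_s^{\ripr}(m):=\frac{\hat P_s(I_s,Z_s)}{P^\dagger_{s,m}(I_s,Z_s)}.
\]
The minimizer lies in $(0,1)^N$, because the divergence is finite exactly on that set.

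\subsection{Testing-by-betting-based approach}
For a predictable vector $r\in[0,1]^N$, the estimator of \cite{wu} is
\[
\Phi_s(r):=\frac1N\sum_{i=1}^Nr_i+\frac{Z_s-r_{I_s}}{Nq_s(I_s)}.
\]
Its mean under $Q_{p,q_s}$ is $\frac1N\sum_ir_i+\frac1N\sum_i(p_i-r_i)=\frac1N\sum_ip_i$. Put $X_s(m):=\Phi_s(\hat p_{s-1})-m$ and
\[
E_s^{\bet}(m):=1+\lambda_s(m)X_s(m),\qquad
\lambda_s(m)\in\tfrac12\Lambda_h(m):=\left[-\frac{1/2}{1-m+\frac1{Nh}},\ \frac{1/2}{m+\frac1{Nh}}\right],
\]
where the bet $\lambda_s(m)$ is predictable. Since $-m-\frac1{Nh}\le X_s(m)\le1-m+\frac1{Nh}$, this range ensures that $\lambda_s(m)X_s(m)\ge-1/2$. The width theorem of \cite{hs} concerns the oracle bet that maximizes the quadratic $\E_{s-1}[\lambda X_s(m)-\lambda^2X_s(m)^2]$, namely
\begin{equation}\label{eq:bet}
\lambda_s(m)=\frac{\theta^\star-m}{2\,\E_{s-1}[X_s(m)^2]},
\end{equation}
and it assumes that this bet lies in $\frac12\Lambda_h(m)$. The denominator is positive because $p^\star\in(0,1)^N$.

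\begin{remark}[Validity]
The width proofs do not use the e-value property, but it is quick to check. The betting factor has mean one under the null because $\Phi_s$ is unbiased. For $p=p_s^\dagger(m)$, the Lagrange condition reads $q_s(i)(\hat p_{s-1}(i)-p_i)=\mu\,p_i(1-p_i)$, with $\mu$ independent of $i$. Hence $E_s^{\ripr}(m)=1+N\mu(\Phi_s(p)-m)$, which also has mean one under the null. Larsson, Ramdas and Ruf \cite{lrr} treat this duality in general.
\end{remark}

\section{Shrinkage behavior of the CSs}\label{sec:width}
We begin with the RIPr theorem, which is proved in Appendix~\ref{proof:ripr}.

\begin{theorem}[Width of the RIPr-based CS]\label{thm:ripr}
Let $L>0$ be a constant with $|\log E_s^{\ripr}(m)|\le L$ for all $s$ and all $m\in\MK$. With probability at least $1-\delta$, for all $t\in[N]$,
\[
|C_t^{\ripr}\cap\MK|\le2\sqrt{\frac{4\max\{\sigma_t^{\ripr},L\sqrt\ell\}\sqrt\ell+\sum_{s=1}^tD(P_s\|\hat P_s)+\log(1/\alpha)}{2tNh}},
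\]
where $(\sigma_t^{\ripr})^2:=\max_{m\in\MK}\sum_{s=1}^t\Var_{s-1}(\log E_s^{\ripr}(m))$.
\end{theorem}

In \cite[Theorem C.1]{hs}, all entries of $\hat p_{s-1}$ and $p_s^\dagger(m)$ lie in $(\vartheta,1-\vartheta)$ for some $\vartheta>0$. Our hypothesis then holds with $L=\log\frac{1-\vartheta}{\vartheta}$, and the bound above is exactly theirs. We prove the betting theorem in a stronger form, in Appendix~\ref{proof:bet}.

\begin{theorem}[Width of the betting-based CS]\label{thm:bet}
Suppose that the bet \eqref{eq:bet} is used and lies in $\frac12\Lambda_h(m)$ for all $s$ and all $m\in\MK$. With probability at least $1-\delta$, for all $t\ge1$,
\[
|C_t^{\bet}\cap\MK|\le7\sqrt{\frac{\log(1/\alpha)+2\log(K/\delta)}{tNh}}.
\]
\end{theorem}

The bound of \cite[Theorem C.3]{hs}, stated for $t\le N$, is
\[
8\sqrt{\frac{\log(1/\alpha)+\max\{\sigma_t^{\bet},\sqrt\ell\}\sqrt\ell\,\bigl(2+\overline{\mathrm{MSE}}_t\bigr)}{tNh}}.
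\]
Here $\sigma_t^{\bet}$ is defined like $\sigma_t^{\ripr}$, and $\overline{\mathrm{MSE}}_t\ge0$ is the average squared prediction error. The second term of the numerator is at least $2\ell\ge2\log(K/\delta)$, so Theorem~\ref{thm:bet} implies this bound. When $\sigma_t^{\bet}$ grows like $\sqrt t$, the rate improves from $t^{-1/4}$ to $t^{-1/2}$.

The variance can be removed from the RIPr bound as well. The following variant is not needed for the two theorems, and it requires no bound on the log-increments. Its proof is in Appendix~\ref{proof:chi}.

\begin{proposition}[Variance-free width of the RIPr-based CS]\label{prop:chi}
With probability at least $1-\delta$, for all $t\ge1$,
\[
|C_t^{\ripr}\cap\MK|\le2\sqrt{\frac{\log(1/\alpha)+3\log(K/\delta)+\sum_{s=1}^t\chi_s^2}{tNh}},
\qquad
\chi_s^2:=\sum_{i=1}^Nq_s(i)\frac{(p_i^\star-\hat p_{s-1}(i))^2}{\hat p_{s-1}(i)(1-\hat p_{s-1}(i))}.
\]
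If all entries of $\hat p_{s-1}$ lie in $(\vartheta,1-\vartheta)$, then $\chi_s^2\le D(P_s\|\hat P_s)/\vartheta$.
\end{proposition}

\begin{remark}[Comparison of the proofs]
The proofs in \cite{hs} rest on four lemmas: the quoted Freedman-type inequality (B.5), its consequence for a grid (B.6), a curvature bound for the projection of $p^\star$ (B.7), and a comparison of that projection with the projection of $\hat p_{s-1}$ (B.8). We use none of them, and the only result we quote is Ville's inequality, which coverage already requires.

For RIPr, the projection of $p^\star$ never appears, and neither does the minimality of $p_s^\dagger(m)$: the single line \eqref{eq:drift} does the work of B.7 and B.8. It keeps from \cite{hs} the use of Pinsker's inequality. All that remains of Freedman's inequality is a one-step estimate and the choice of an exponent, both written out below.

For betting, the original proof also bounds the log-increments from both sides, tracks their variances and the prediction errors, and applies Jensen's inequality across rounds. Ours keeps only the computation of the first two moments of $X_s(m)$, and feeds them into one scalar inequality.
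\end{remark}

\section{Conclusion}\label{sec:conclusion}
Ville's inequality gives coverage when applied to the wealth at the true value. Applied to normalized negative powers of the wealth at the other values, it gives both width theorems of \cite{hs}. Our bounds share the limits of the originals: they concern a finite grid, the betting bound assumes an oracle bet, and they do not capture the benefit of any particular querying rule.

\appendix

\section{Technical lemma}\label{app:lemma}
For positive factors $E_s(m)$ and an exponent $\eta>0$, define
\[
G_s(m,\eta):=-\frac1\eta\log\E_{s-1}\bigl[E_s(m)^{-\eta}\bigr].
\]
This is finite, since each round has only $2N$ possible outcomes.

\begin{lemma}[Surviving grid points]\label{lem:ville}
Fix exponents $\eta_1,\ldots,\eta_J>0$. With probability at least $1-\delta$, for all $t\ge1$, all $m\in C_t\cap\MK$ and all $j\le J$,
\[
\sum_{s=1}^tG_s(m,\eta_j)\le\log\frac1\alpha+\frac1{\eta_j}\log\frac{KJ}\delta .
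\]
\end{lemma}

\begin{proof}
For each grid point $m$ and each $\eta=\eta_j$, the process
\[
\prod_{s=1}^t\frac{E_s(m)^{-\eta}}{\E_{s-1}[E_s(m)^{-\eta}]}
=W_t(m)^{-\eta}\exp\Bigl(\eta\sum_{s=1}^tG_s(m,\eta)\Bigr)
\]
is a positive martingale starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these $KJ$ processes ever reaches $KJ/\delta$. Take logarithms, and use $W_t(m)<1/\alpha$ for $m\in C_t$.
\end{proof}

\section{Proofs of the main theorems}\label{app:proofs}
Write $\gamma:=\theta^\star-m$. Each proof bounds $|\gamma|$ for all $m\in C_t\cap\MK$, and the width is at most twice that bound. For RIPr we use the fact that every $p\in\mathcal P_m$ satisfies
\begin{equation}\label{eq:far}
\sum_{i=1}^Nq_s(i)(p_i^\star-p_i)^2\ \ge\ Nh\cdot\frac1N\sum_{i=1}^N(p_i^\star-p_i)^2\ \ge\ Nh\gamma^2,
\end{equation}
because the numbers $p_i^\star-p_i$ have average $\gamma$.

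\subsection{Proof of Theorem~\ref{thm:ripr}}\label{proof:ripr}
\begin{proof}
Let $Y:=\log E_s^{\ripr}(m)$. The divergence between Bernoulli laws with means $a$ and $b$ is $\int_a^b\frac{x-a}{x(1-x)}\,dx\ge2(a-b)^2$, which is Pinsker's inequality. Together with \eqref{eq:far} for $p=p_s^\dagger(m)$, it gives
\begin{equation}\label{eq:drift}
\E_{s-1}Y=D(P_s\|P^\dagger_{s,m})-D(P_s\|\hat P_s)\ \ge\ 2Nh\gamma^2-D(P_s\|\hat P_s).
\end{equation}
If $\eta\le1/(2L)$, then $x:=-\eta(Y-\E_{s-1}Y)$ satisfies $|x|\le1$, so $e^x\le1+x+x^2$. Hence $\log\E_{s-1}e^x\le\eta^2\Var_{s-1}Y$, that is,
\[
G_s(m,\eta)\ge\E_{s-1}Y-\eta\Var_{s-1}Y .
\]
Apply Lemma~\ref{lem:ville} with $\eta_j:=e^{-j}/L$ for $1\le j\le J:=\lfloor\log N\rfloor$, and write $\sigma:=\sigma_t^{\ripr}$. With probability at least $1-\delta$, for all $t\le N$, all $m\in C_t\cap\MK$ and all $j\le J$,
\begin{equation}\label{eq:allj}
2tNh\gamma^2\le\log\frac1\alpha+\sum_{s=1}^tD(P_s\|\hat P_s)+\eta_j\sigma^2+\frac{\ell}{\eta_j}.
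\end{equation}

As this holds for every $j$, we may choose $j$ after seeing the data. Let $u:=\max\{\sigma/\sqrt\ell,L\}$. Since $\sigma^2\le NL^2$ and $\ell>1/N$ by \eqref{eq:ell}, we have $1\le u/L\le N$. Thus $j:=\max\{1,\lfloor\log(u/L)\rfloor\}$ is at most $J$, and $\eta_ju\in[1/e,e]$. For this $j$,
\[
\eta_j\sigma^2+\frac\ell{\eta_j}\le u\ell\Bigl(\eta_ju+\frac1{\eta_ju}\Bigr)\le4u\ell=4\max\{\sigma,L\sqrt\ell\}\sqrt\ell .
\]
Substituting into \eqref{eq:allj} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bet}}\label{proof:bet}
\begin{proof}
For $x\ge-1/2$ and $y:=\sqrt{1+x}$,
\begin{equation}\label{eq:scalar}
\frac1{\sqrt{1+x}}=1-\frac x2+\frac{1+2/y}{2(1+y)^2}\,x^2\ \le\ 1-\frac x2+\frac23x^2 .
\end{equation}
The identity follows on substituting $x=y^2-1$. The inequality holds because the coefficient of $x^2$ decreases in $y$ and equals $4\sqrt2-5<2/3$ at $y=1/\sqrt2$.

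The variable $X_s(m)$ has conditional mean $\gamma$. Since $|Z_s-\hat p_{s-1}(I_s)|\le1$ and $Nh\le1$, its second moment satisfies
\begin{equation}\label{eq:second}
v:=\E_{s-1}[X_s(m)^2]=\gamma^2+\Var_{s-1}\Bigl(\frac{Z_s-\hat p_{s-1}(I_s)}{Nq_s(I_s)}\Bigr)
\le\gamma^2+\sum_{i=1}^N\frac1{N^2q_s(i)}\le\gamma^2+\frac1{Nh}\le\frac2{Nh}.
\end{equation}
The bet is $\gamma/(2v)$. Applying \eqref{eq:scalar} to $x=\lambda_s(m)X_s(m)\ge-1/2$ gives
\[
\E_{s-1}\bigl[E_s^{\bet}(m)^{-1/2}\bigr]\le1-\frac{\gamma^2}{4v}+\frac{\gamma^2}{6v}=1-\frac{\gamma^2}{12v}\le1-\frac{Nh\gamma^2}{24}.
\]
Hence $G_s(m,1/2)\ge Nh\gamma^2/12$. By Lemma~\ref{lem:ville} with the single exponent $1/2$, with probability at least $1-\delta$,
\[
\frac{tNh\gamma^2}{12}\le\log\frac1\alpha+2\log\frac K\delta
\qquad\text{for all $t\ge1$ and all $m\in C_t\cap\MK$.}
\]
The theorem follows because $2\sqrt{12}<7$.
\end{proof}

\begin{remark}[A second reading of the optimized bet]
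The proof in \cite{hs} replaces $v$ by $w:=\gamma^2+(1+\mathrm{MSE}_s)/(Nh)$ before optimizing, where $\mathrm{MSE}_s:=\frac1N\sum_i(p_i^\star-\hat p_{s-1}(i))^2\in[0,1]$. Its optimized bet could therefore also be read as $\gamma/(2w)$. Theorem~\ref{thm:bet} holds for that bet too. We have $v\le w\le3/(Nh)$ by \eqref{eq:second}, and \eqref{eq:scalar} gives
\[
\E_{s-1}\bigl[E_s^{\bet}(m)^{-1/2}\bigr]\le1-\gamma^2\Bigl(\frac1{4w}-\frac v{6w^2}\Bigr).
\]
Put $c:=Nhw$. If $c\le2$, the bracket is at least $1/(12w)\ge Nh/24$. If $2\le c\le3$, then by \eqref{eq:second} it is at least $Nh\bigl(\frac1{4c}-\frac1{3c^2}\bigr)$, which is at least $Nh/24$ because $(c-2)(c-4)\le0$. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:chi}}\label{proof:chi}
\begin{proof}
Abbreviate $P=P_s$, $\hat P=\hat P_s$ and $P^\dagger=P^\dagger_{s,m}$. By the inequality of arithmetic and geometric means, at every outcome,
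\[
E_s^{\ripr}(m)^{-1/3}=\Bigl(\sqrt{P^\dagger/P}\cdot\sqrt{P^\dagger/P}\cdot P/\hat P\Bigr)^{1/3}
\le\frac23\sqrt{P^\dagger/P}+\frac13\,P/\hat P .
\]
We have $\E_{s-1}[P/\hat P]=1+\chi_s^2$. For the other term, let $a=\sin^2\phi$ and $b=\sin^2\psi$ with $\phi,\psi\in[0,\pi/2]$. Then $|a-b|=|\sin(\phi-\psi)\sin(\phi+\psi)|\le|\sin(\phi-\psi)|$, which gives Le Cam's inequality for Bernoulli laws:
\[
\sqrt{ab}+\sqrt{(1-a)(1-b)}=\cos(\phi-\psi)\le\sqrt{1-(a-b)^2}\le1-\tfrac12(a-b)^2 .
\]
Averaging over questions and using \eqref{eq:far}, we get $\E_{s-1}\sqrt{P^\dagger/P}\le1-Nh\gamma^2/2$. Therefore
\[
\E_{s-1}\bigl[E_s^{\ripr}(m)^{-1/3}\bigr]\le1-\tfrac13(Nh\gamma^2-\chi_s^2),
\qquad\text{so}\qquad
G_s(m,1/3)\ge Nh\gamma^2-\chi_s^2 .
\]
Lemma~\ref{lem:ville} with the single exponent $1/3$ gives the width bound. The last claim follows from Pinsker's inequality, since $r(1-r)\ge\vartheta/2$ for $r\in(\vartheta,1-\vartheta)$.
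\end{proof}

\end{document}
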